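\documentclass[11pt,a4paper]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Topk}{\mathrm{Top}_k}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vh}{\widehat V}

\title{A Short Proof of the PTAS for Non-Adaptive\\
Stochastic Top-$k$ Sum under Packing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given independent nonnegative discrete random variables, we want a feasible subset whose $k$ largest values have the greatest expected sum.
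Liu (2026) proved that this problem has a PTAS for every $k$ under any fixed number $d$ of packing constraints.
His proof computes a constant-factor solution, transforms the distributions, and uses different algorithms for small and large $k$.
We give a short, self-contained proof with one algorithm for all $k$.
The algorithm guesses $1/\eps^2+1$ linear statistics of an optimal set and the few items that are heavy for them, and rounds down a vertex of the resulting polytope.
The analysis uses Markov's inequality, a variance bound, and one derivative.
The scheme is deterministic and takes time $n^{O(d/\eps^3+1/\eps^5)}$ times a fixed polynomial in the input length.
The same lemmas give PTASes for covering families and for families with an exact-sum algorithm.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A laboratory decides which of $n$ compounds to synthesize, within separate budgets of money and bench time.
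The quality $X_i$ of compound $i$ is random and is revealed only after the whole batch has been chosen.
The best $k$ compounds are then kept.
A batch $S$ is therefore worth
\[
V(S):=\E[\Topk(S)],
\]
where $\Topk(S)$ adds up the $k$ largest of the values $X_i$, $i\in S$, or all of them if there are fewer than $k$.

Liu~\cite[Theorem~4.10]{liu} showed that maximizing $V$ has a PTAS when the $X_i$ are independent and the number of budgets is fixed, with $k$ part of the input.
The proof first finds the scale of the optimum by a surplus search, which calls a multidimensional knapsack PTAS.
It then folds the tail of each distribution into a bounded range.
For $k=O(1/\eps^2)$ it continues with an additive grid, Chernoff bounds, and Le Cam's Poisson approximation.
For larger $k$ it continues with a multiplicative grid, a proxy built on mixture quantiles, and a second linear program.

We prove the same theorem from two short estimates on the original distributions, both uniform in $k$.
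The first says that $V(S)$ is approximately a sum over $1/\eps^2$ thresholds plus a linear tail term.
The second says that the term at a threshold is nearly preserved if we nearly preserve the expected number of values above it and keep the few items that contribute most to that number.
What is left is a standard rounding problem with constantly many linear constraints.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.4em,itemsep=2pt]
\item We prove the packing PTAS in full generality: it is deterministic, works for every $k$ and every fixed $d$, and respects binary-encoded capacities exactly (Theorem~\ref{thm:packing}).
\item Short additions give the covering and exact-sum PTASes of~\cite{liu} (Theorems~\ref{thm:covering} and~\ref{thm:exact}).
For exact-sum, the exponent of $n$ that is valid for all $k$ drops from $O(1/\eps^6)$ to $O(1/\eps^2)$.
\end{enumerate}
Appendices~\ref{app:prelim}--\ref{app:packing} contain the entire proof of Theorem~\ref{thm:packing}.
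Apart from elementary probability, it uses one outside fact: given a rational system of inequalities defining a polytope, one can find a vertex or detect emptiness in polynomial time~\cite{gls}.

\section{Related work}
\label{sec:related}

\paragraph{Expected maxima.}
For $k=1$, Chen et al.~\cite{chen} obtain a PTAS by moving the values to a grid of constant size and enumerating additive signatures.
Mehta et al.~\cite{mehta} and Segev and Singla~\cite{segev} give EPTASes under a cardinality constraint.
Discretizing the bounded part of each variable and accounting for its rare large values by their mean are ideas from this line of work.
Lemma~\ref{lem:grid} is a version of them whose error does not grow with $k$.

\paragraph{Top-$k$ sums and auctions.}
Segev and Singla extend their scheme to Top-$k$ sums under cardinality, treating small and large $k$ separately.
Gravin, Xu and Zhou~\cite{gravin} handle position auctions under cardinality by a Poisson relaxation.
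They observe that the relaxation is accurate when the individual probabilities are small and also when their sum is large.
The two hypotheses of Lemma~\ref{lem:compare} follow that division.

The closest work is Liu~\cite{liu}.
From it we keep the outline of integrating over thresholds, enumerating heavy items, and rounding a vertex of an LP that constrains the mean at each threshold.
The formula $\partial f/\partial p_i=\Pr[N_{-i}<k]$ below, rounding upward for covering, and histograms for exact-sum also appear there.
We assume none of its results.
Table~\ref{tab:compare} shows what changes.

\paragraph{Stochastic and multiobjective optimization.}
Li and Yuan~\cite{liyuan} combine enumeration of heavy items with an additive signature for light items, justified by Poisson approximation.
Guessing large items and rounding an LP vertex is the knapsack method of Frieze and Clarke~\cite{frieze}.
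Erlebach, Kellerer and Pferschy~\cite{erlebach} gave an LP-based PTAS for several linear objectives.
Lemma~\ref{lem:lp} is an instance of this method, proved here for completeness.
The study of Bernoulli sums by varying their parameters at a fixed mean goes back to Hoeffding~\cite{hoeffding}.

\begin{table}[ht]
\centering
\small
\caption{The two proofs of the packing PTAS.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Step & Liu~\cite{liu} & This paper\\
\midrule
Scale & surplus search with a max-sum PTAS & try $O(n^2)$ values\\
Large values & mean-preserving fold & one linear term\\
Small $k$ & additive grid, Chernoff, Le Cam & Lemmas~\ref{lem:grid} and~\ref{lem:compare}\\
Large $k$ & multiplicative grid, quantile proxy & the same two lemmas\\
Rounding & one LP formulation per range of $k$ & one LP formulation\\
\bottomrule
\end{tabular}
\end{table}

\section{Technical overview}
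\label{sec:overview}

\paragraph{Measure values in units of $W/k$.}
Let $W$ be an upper estimate of the optimum within a factor of two.
A grid of step $\eps W/k$ loses at most $\eps W$.
The grid can stop at $W/(\eps k)$, because $k$ values exceed that height with probability at most $\eps$.
Above it, the restriction to $k$ values hardly matters and the objective is nearly linear.
Both the step and the last height scale with $1/k$, so there are $1/\eps^2$ thresholds for every $k$.

\paragraph{Compare two sets directly.}
Each threshold contributes $\E[\min(k,N)]$, where $N=\sum_iB_i$ counts the values above it.
The derivative in the $i$th success probability is
\[
\Pr[N<k]+\Pr[N=k,\ B_i=1].
\]
The first term is the same for every item, so it sees only the total mean.
The second terms add up to $k\Pr[N=k]$, which is at most $\E[\min(k,N)]$ itself.
Suppose we move linearly from the probabilities of one set to those of another, keeping the mean and lowering no coordinate by more than $\eps$.
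Then we lose at most an $\eps$ fraction of the value.
This observation takes the place of Poisson approximation.

\section{Model and main theorems}
\label{sec:model}

An instance $I$ lists the rational atoms and masses of independent nonnegative variables $X_1,\dots,X_n$.
It also specifies an integer $k\ge1$ and a nonempty family $\F\subseteq2^{[n]}$.
Its bit length is $|I|$.
Let $\OPT$ and $\OPT_{\min}$ be the maximum and minimum of $V$ on $\F$.
We assume that $n\ge2$ and, after decreasing $\eps$ by at most a constant factor, that $1/\eps$ is an integer and at least~$8$.

\begin{definition}[Feasible families]
Let $A\in\mathbb{Q}_{\ge0}^{d\times n}$ and $b\in\mathbb{Q}_{\ge0}^d$ be written in binary.
They define the \emph{$d$-dimensional packing family} $\{S:A\one_S\le b\}$ and \emph{covering family} $\{S:A\one_S\ge b\}$.
A family has \emph{query-weight exact-sum} if, given nonnegative integer item weights and a target, one can find a member of exactly that weight, or report that there is none, in time polynomial in $|I|$ and the largest weight.
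\end{definition}

\begin{theorem}[PTAS on packing]
\label{thm:packing}
For every $k\ge1$ and every $d$-dimensional packing family $\F$, Algorithm~\ref{alg:packing} deterministically finds $S\in\F$ with $V(S)\ge(1-6\eps)\OPT$ in time $n^{O(d/\eps^3+1/\eps^5)}\poly(|I|)$.
\end{theorem}

\begin{theorem}[PTAS on covering]
\label{thm:covering}
For every $k\ge1$ and every $d$-dimensional covering family $\F$, one can find $S\in\F$ with $V(S)\le(1+10\eps)\OPT_{\min}$ within the same time bound.
\end{theorem}

\begin{theorem}[PTAS from exact-sum]
\label{thm:exact}
If $\F$ has query-weight exact-sum, then for every $k\ge1$ each of these two guarantees can be achieved in time $n^{O(1/\eps^2)}(1/\eps)^{O(1/\eps^3)}\poly(|I|)$.
\end{theorem}

\section{Preliminaries}
\label{sec:prelim}

For $p\in[0,1]^n$, let $B_1,\dots,B_n$ be independent Bernoulli variables with means $p_1,\dots,p_n$, and put
\[
N=N(p):=\sum_iB_i,\qquad |p|:=\sum_ip_i,\qquad f(p):=\E[\min(k,N)].
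\]
For $S\subseteq[n]$ and $t\ge0$, let $p_S(t)\in[0,1]^n$ have $i$th coordinate $\Pr[X_i>t]$ if $i\in S$, and $0$ otherwise.

\begin{lemma}[Layer cake]
\label{lem:layer}
We have $V(S)=\int_0^\infty f(p_S(t))\,dt$, and the integrand is nonincreasing.
The value $V(S)$ can be computed exactly in polynomial time.
\end{lemma}

\begin{lemma}[Value and derivative]
\label{lem:basic}
For every $p\in[0,1]^n$,
\begin{gather}
|p|\Pr[N<k]\le f(p)\le\min(k,|p|),\label{eq:bounds}\\
\frac{\partial f}{\partial p_i}(p)=\Pr[N<k]+\Pr[N=k,\ B_i=1].\label{eq:deriv}
\end{gather}
\end{lemma}

See Appendix~\ref{app:prelim} for both proofs.

\section{Reducing to constantly many layers}
\label{sec:grid}

Given a scale $W\ge0$, set $h:=1/\eps^2$, $\delta:=\eps W/k$ and $M:=h\delta$.
Give each item $h+1$ weights,
\[
w_{0,i}:=\E[(X_i-M)_+],\qquad w_{r,i}:=\Pr[X_i>r\delta]\quad(1\le r\le h),
\]
and write $w_r(S):=\sum_{i\in S}w_{r,i}$.
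Thus $w_r(S)=|p_S(r\delta)|$ for $r\ge1$.
The analysis uses the proxy
\[
\Vh(S):=w_0(S)+\delta\sum_{r=1}^hf(p_S(r\delta)).
\]

\begin{lemma}[Grid and tail]
\label{lem:grid}
Every set $S$ satisfies $V(S)\le\Vh(S)+\eps W$.
If $V(S)\le W$, then also $V(S)\ge(1-\eps)\Vh(S)$.
\end{lemma}

See Appendix~\ref{app:grid} for the proof.

\section{Comparing two sets on one layer}
\label{sec:compare}

\begin{lemma}[Comparison]
\label{lem:compare}
Let $p,q\in[0,1]^n$ satisfy $|q|\ge(1-\eps)|p|$.
Suppose that
\[
\text{\upshape(i)}\ \ |p|\ge1/\eps^2
\qquad\text{or}\qquad
\text{\upshape(ii)}\ \ q_i\ge p_i-\eps\ \text{ for all }i.
\]
Then $f(q)\ge(1-3\eps)f(p)$.
\end{lemma}

One of (i) and (ii) holds whenever $p_i-q_i\le\eps^3|p|$ for all $i$.
So we may replace any items that each carry at most an $\eps^3$ share of a layer's mean, provided that we nearly restore the mean.
See Appendix~\ref{app:compare} for the proof.

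\section{Packing PTAS via one LP}
\label{sec:packing}

Put $\eta:=\eps/(2(d+h+1))$, so that $\eta\le\eps^3$.
Given targets $z_0,\dots,z_h\ge0$, call item $i$ \emph{heavy} if $w_{r,i}>\eta z_r$ for some $r$, and \emph{light} otherwise.
For a set $H$ of heavy items, consider the polytope
\begin{equation}
\label{eq:lp}
\begin{gathered}
x\in[0,1]^n,\qquad Ax\le b,\qquad \sum_iw_{r,i}x_i\ge z_r\quad(0\le r\le h),\\
x_i=1\ \text{ for }i\in H,\qquad x_i=0\ \text{ for heavy }i\notin H.
\end{gathered}
\end{equation}
Algorithm~\ref{alg:packing} tries all choices of $W$, $z$ and $H$ from explicit lists, in which $\ell$ ranges over integers.
Since $A\ge0$, every set it records is feasible.

\begin{algorithm}[ht]
\caption{Packing scheme for all $k$}
\label{alg:packing}
\begin{algorithmic}[1]
\For{each $W\in\{\ell\,\E[X_i]:i\in[n],\ 0\le\ell\le n\}$}
  \For{each $(z_0,\dots,z_h)$ with $z_r\in\{\ell\eps w_{r,i}/2:i\in[n],\ 0\le\ell\le2n/\eps\}$}
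    \For{each set $H$ of at most $2(h+1)/\eta$ heavy items}
      \State if \eqref{eq:lp} is nonempty, find a vertex $x$ and record $S=\{i:x_i=1\}$
    \EndFor
  \EndFor
\EndFor
\State \Return a recorded set that maximizes $V$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[A good iteration]
\label{lem:lp}
For every $S^*\in\F$, some iteration has $V(S^*)\le W\le2V(S^*)$ and records a set $S$ such that, for $0\le r\le h$,
\[
w_r(S)\ge(1-\eps)\,w_r(S^*)
\qquad\text{and}\qquad
w_{r,i}\le\eps^3w_r(S^*)\quad\text{for all }i\in S^*\setminus S.
\]
\end{lemma}

These are the conditions that Lemma~\ref{lem:compare} needs on each layer.
Appendix~\ref{app:packing} proves Lemma~\ref{lem:lp} and deduces Theorem~\ref{thm:packing}.

\section{Covering and exact-sum realization}
\label{sec:other}

Lemmas~\ref{lem:grid} and~\ref{lem:compare} do not involve $\F$, so only the way of finding $S$ has to change.
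For covering, we also bound each weight sum from above, round up, and exchange the roles of $S$ and $S^*$.
For exact-sum, we match rounded weight sums and a coarse histogram of each layer.
Appendix~\ref{app:other} gives both arguments; neither is needed for Theorem~\ref{thm:packing}.

\section{Conclusion and open problems}
\label{sec:concl}

The packing PTAS follows from standard vertex rounding and two elementary estimates that are uniform in $k$.
We have not revisited the hardness results or the constant-factor transfers of~\cite{liu}.
For exact-sum families with $k=\Omega(1/\eps^2)$, the fully polynomial scheme of~\cite[Theorem~4.14]{liu} remains faster than Theorem~\ref{thm:exact}.
We leave two questions.
\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
\item Can the exponent in Theorem~\ref{thm:packing} be lowered to $O(d/\eps)$, as for a linear objective~\cite{frieze}?
\item Is there an equally short argument for position-auction welfare under packing constraints?
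That objective mixes many values of $k$, while our grid is fitted to one.
\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:prelim}}
\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Of the values summed in $\Topk(S)$, exactly $\min(k,\#\{i\in S:X_i>t\})$ exceed $t$.
This number is nonincreasing in $t$, its integral is $\Topk(S)$, and its expectation is $f(p_S(t))$.
The integrand changes only at atoms and vanishes after the last one.
Each of its values can be computed from the law of $N(p)$, which is the coefficient list of the polynomial $\prod_i(1-p_i+p_iy)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The upper bound in \eqref{eq:bounds} is immediate.
Let $N_{-i}:=N-B_i$, which is independent of $B_i$.
The sum $\sum_iB_i\one[N_{-i}<k]$ equals $N$ if $N\le k$ and $0$ otherwise, so it is at most $\min(k,N)$.
Hence
\[
f(p)\ge\sum_ip_i\Pr[N_{-i}<k]\ge|p|\Pr[N<k].
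\]
Next, $\min(k,N)=\min(k,N_{-i})+B_i\one[N_{-i}<k]$ gives $\partial f/\partial p_i=\Pr[N_{-i}<k]$.
The event $\{N_{-i}<k\}$ is the disjoint union of the two events in \eqref{eq:deriv}.
\end{proof}

\section{Proof for Section~\ref{sec:grid}}
\label{app:grid}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
The function $g(t):=f(p_S(t))$ is nonincreasing with values in $[0,k]$, so
\begin{equation}
\label{eq:riemann}
0\le\int_0^Mg(t)\,dt-\delta\sum_{r=1}^hg(r\delta)\le k\delta=\eps W.
\end{equation}
By \eqref{eq:bounds}, $\int_M^\infty g(t)\,dt\le\int_M^\infty|p_S(t)|\,dt=w_0(S)$.
Adding this to \eqref{eq:riemann} proves the first claim.

Now let $V(S)\le W$ and $t\ge M$.
If at least $k$ values in $S$ exceed $t$, then $\Topk(S)>kM=W/\eps$.
By Markov's inequality this has probability at most $\eps$ (it has probability $0$ if $W=0$).
So \eqref{eq:bounds} gives $g(t)\ge(1-\eps)|p_S(t)|$, and therefore $\int_M^\infty g(t)\,dt\ge(1-\eps)w_0(S)$.
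With \eqref{eq:riemann}, this proves the second claim.
\end{proof}

\section{Proof for Section~\ref{sec:compare}}
\label{app:compare}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
(i) Let $N=N(q)$ and $\mu=|q|\ge1/(4\eps^2)$.
Since $\mathrm{Var}(N)\le\mu$, we have $\E|N-\mu|\le\sqrt\mu\le2\eps\mu$.
Take expectations in
\[
\min(k,N)\ge\min(k,\mu)\min(1,N/\mu)\ge\min(k,\mu)\bigl(1-|N-\mu|/\mu\bigr)
\]
to get $f(q)\ge(1-2\eps)(1-\eps)\min(k,|p|)\ge(1-3\eps)f(p)$.

(ii) For $\theta\in[0,1]$ let $u=(1-\theta)p+\theta q$, $N=N(u)$ and $\varphi(\theta)=f(u)$.
Since $|u|\ge|p|/2$, we have $|q|-|p|\ge-2\eps|u|$.
Also $\sum_i\Pr[N=k,\ B_i=1]=k\Pr[N=k]\le f(u)$.
By \eqref{eq:deriv} and then \eqref{eq:bounds},
\begin{align*}
\varphi'(\theta)
&=(|q|-|p|)\Pr[N<k]+\sum_i(q_i-p_i)\Pr[N=k,\ B_i=1]\\
&\ge-2\eps|u|\Pr[N<k]-\eps k\Pr[N=k]
\ \ge\ -3\eps\,\varphi(\theta).
\end{align*}
Thus $e^{3\eps\theta}\varphi(\theta)$ is nondecreasing, and $f(q)\ge e^{-3\eps}f(p)\ge(1-3\eps)f(p)$.
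\end{proof}

\section{Proofs for Section~\ref{sec:packing}}
\label{app:packing}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
\emph{The guesses.}
Take a maximum over the empty set to be $0$.
With $m:=\max_{i\in S^*}\E[X_i]$ we have $m\le V(S^*)\le nm$.
Round $V(S^*)$ up to a multiple $W$ of $m$, taking $W=0$ if $m=0$.
This $W$ is on the algorithm's list, and $V(S^*)\le W\le2V(S^*)$.

Likewise $m_r:=\max_{i\in S^*}w_{r,i}$ satisfies $m_r\le w_r(S^*)\le nm_r$.
Round $w_r(S^*)$ down to a multiple $z_r$ of $\eps m_r/2$, taking $z_r=0$ if $m_r=0$.
This $z_r$ is on the list, and
\begin{equation}
\label{eq:z}
(1-\eps/2)\,w_r(S^*)\le z_r\le w_r(S^*).
\end{equation}
In particular $w_r(S^*)\le2z_r$, so at most $2/\eta$ items of $S^*$ have $w_{r,i}>\eta z_r$ (none if $z_r=0$).
Hence the set $H$ of all heavy items of $S^*$ is tried.
For these guesses, \eqref{eq:lp} contains $\one_{S^*}$.

\emph{The rounding.}
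At the vertex $x$, some $n$ linearly independent constraints are tight.
All but at most $d+h+1$ of them fix a coordinate to $0$ or $1$.
So $x$ has at most $d+h+1$ fractional coordinates, and all of them are light.
Therefore
\[
w_r(S)\ge z_r-(d+h+1)\eta z_r=(1-\eps/2)z_r\ge(1-\eps)\,w_r(S^*).
\]
Since $H\subseteq S$, every $i\in S^*\setminus S$ is light, and so $w_{r,i}\le\eta z_r\le\eps^3w_r(S^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Let $S^*$ be optimal, and take $W$ and $S$ from Lemma~\ref{lem:lp}.
Fix $1\le r\le h$ and put $p=p_{S^*}(r\delta)$ and $q=p_S(r\delta)$.
Then $|q|\ge(1-\eps)|p|$.
Moreover $p_i-q_i\le\eps^3|p|$ for every $i$, because $p_i>q_i$ only for $i\in S^*\setminus S$.
So if hypothesis (i) of Lemma~\ref{lem:compare} fails, then (ii) holds, and in both cases $f(q)\ge(1-3\eps)f(p)$.
Summing over $r$ and using $w_0(S)\ge(1-\eps)w_0(S^*)$ gives $\Vh(S)\ge(1-3\eps)\Vh(S^*)$.

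As $S$ is feasible, $V(S)\le\OPT\le W\le2\,\OPT$.
The two parts of Lemma~\ref{lem:grid} now give
\begin{equation}
\label{eq:max}
V(S)\ge(1-\eps)\Vh(S)\ge(1-4\eps)\Vh(S^*)\ge(1-4\eps)(\OPT-\eps W)\ge(1-6\eps)\OPT.
\end{equation}
The returned set is at least as good as $S$.

There are $O(n^2)$ scales, $(n/\eps)^{O(h)}$ target vectors, and $n^{O(h/\eta)}$ sets $H$, where $h/\eta=O(d/\eps^3+1/\eps^5)$.
Each iteration finds one vertex and evaluates $V$ once, in time polynomial in $|I|$ and $1/\eps$.
\end{proof}

\section{Proofs for Section~\ref{sec:other}}
\label{app:other}

\begin{proof}[Proof of Theorem~\ref{thm:covering}]
In \eqref{eq:lp}, replace $Ax\le b$ by $Ax\ge b$ and add the constraints $\sum_iw_{r,i}x_i\le z_r/(1-\eps/2)$.
Run Algorithm~\ref{alg:packing}, but record $S=\{i:x_i>0\}$, which is feasible, and return a recorded set that minimizes $V$.

Let $S^*$ be a minimizer, and choose $W$, $z$ and $H$ as in the proof of Lemma~\ref{lem:lp}.
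By \eqref{eq:z}, the polytope contains $\one_{S^*}$.
The two constraints on each weight sum are parallel, so a vertex still has at most $d+h+1$ fractional coordinates, all light.
Thus
\[
z_r\le w_r(S)\le\frac{z_r}{1-\eps/2}+\frac{\eps z_r}{2}\le\frac{w_r(S^*)}{1-\eps}.
\]
Every $i\in S\setminus S^*$ is light, so $w_{r,i}\le\eta z_r\le\eps^3w_r(S)$.
These are the weight conditions of Lemma~\ref{lem:lp} with $S$ and $S^*$ exchanged.
As in the proof of Theorem~\ref{thm:packing}, they give $\Vh(S^*)\ge(1-3\eps)\Vh(S)$.
Since $V(S^*)\le W\le2V(S^*)$ and $\eps\le1/8$, Lemma~\ref{lem:grid} yields
\begin{equation}
\label{eq:min}
V(S)\le\Vh(S)+\eps W\le\frac{V(S^*)}{(1-3\eps)(1-\eps)}+2\eps V(S^*)\le(1+10\eps)\OPT_{\min}.
\end{equation}
The number of iterations is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $S^*$ be a maximizer or a minimizer, as required.
Guess $W$ and $m_0,\dots,m_h$ from the proof of Lemma~\ref{lem:lp}; there are $n^{O(h)}$ choices.
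Put $L:=1/\eps^3$ and give item $i$ the integer labels
\[
u_{r,i}:=
\begin{cases}
\lfloor nw_{r,i}/(\eps m_r)\rfloor&\text{if }w_{r,i}\le m_r\text{ (with }0/0:=0),\\
n^2/\eps+1&\text{otherwise,}
\end{cases}
\qquad(0\le r\le h),
\]
\[
c_{r,i}:=\one[w_{r,i}>\eps],\qquad s_{r,i}:=c_{r,i}\,L^{\lceil w_{r,i}/\eps\rceil}\qquad(1\le r\le h).
\]
Each of these $3h+1$ labels has total less than $R:=n^3L^{1/\eps}$ over all items.
Use them as the base-$R$ digits of a single weight, and call exact-sum on all $R^{3h+1}$ targets.
Return the best set found over all guesses.
The time is $R^{O(h)}\poly(|I|)$, as claimed.

For the correct guess, one call returns a set $S\in\F$ with the same label totals as $S^*$.
Its $u_r$-total is at most $n^2/\eps$, so it has no item with $w_{r,i}>m_r$.
Hence $|w_r(S)-w_r(S^*)|\le\eps m_r\le\eps w_r(S^*)$, and each of $w_r(S)$ and $w_r(S^*)$ is at least $1-\eps$ times the other.

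Fix $r\ge1$, and let $p,q$ be $p_S(r\delta),p_{S^*}(r\delta)$ in either order.
Suppose that hypothesis (i) of Lemma~\ref{lem:compare} fails.
Then $p$ has fewer than $L$ entries above $\eps$, and so does $q$, since the $c_r$-totals agree.
The base-$L$ digits of the common $s_r$-total therefore count the entries of either vector in each interval $((j-1)\eps,j\eps]$, $j\ge2$.
All other entries lie in $[0,\eps]$.
So (ii) holds after permuting the coordinates of $q$, which does not change $f(q)$.

Thus Lemma~\ref{lem:compare} applies on every layer in both directions, and each of $\Vh(S)$ and $\Vh(S^*)$ is at least $1-3\eps$ times the other.
The chains \eqref{eq:max} and \eqref{eq:min} give the two guarantees.
\end{proof}

\end{document}
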